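# Uniformity and t-ratios: when can the delta method be repaired?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the delta method is not uniformly valid, can another estimator, another standard error, or another table of critical values take its place? We characterize the functions $\phi$ of an asymptotically normal reduced form for which some t-ratio converges uniformly to a given distribution and has a standard error of optimal order. For the normal distribution, this is possible if and only if $\phi$ is uniformly locally linear. No assumptions on $\phi$ or its domain are needed. For a general symmetric unimodal distribution with more than one moment, and a full-dimensional domain, it is possible if and only if $\phi$ is uniformly locally polynomial of some degree $k$ and the density is at least $c\exp(-C|z|^{2/k})$. Vanishing gradients can thus be handled with heavier-tailed critical values but not with normal ones, and kinks cannot be handled with any of these tables.

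JEL Classification: C10, C12

Key Words: Uniformity, delta method, pivotal statistics, standard errors, impossibility theorems

## 1 Introduction

Empirical results are usually reported as an estimate and a standard error. The reader forms a t-ratio and compares it with a fixed table, at a level of her own choosing. This convention gives uniformly correct answers in large samples exactly when the t-ratio converges to the tabulated distribution uniformly over the parameter space.

Kasy (2015) traces many failures of uniformity to one source. A reduced-form statistic $T_n$ is uniformly asymptotically normal around $\mu$, but the object of interest is $\phi(\mu)$, and the linear approximation to $\phi$ is not uniformly accurate. He gives a sufficient condition for uniform validity of the delta method, and a separate condition for its failure. Both concern the plug-in estimator $\phi(T_n)$, scaled by the derivative of $\phi$.

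This leaves open whether the fault lies with the delta method or with the problem. One might correct the bias, smooth $\phi$, split the sample, use a standard error that stays random in the limit, or give up the normal table. We determine when any such repair can succeed. Some restriction is needed, since adding enough normal noise to an estimator makes its t-ratio normal. We ask only that, with probability bounded away from zero, the standard error be of no larger order than the oscillation of $\phi$ within sampling error of $\mu$. This is the precision that a simple projection interval already delivers.

Our first result is a converse to the uniform delta method for all estimators and all standard errors. A uniformly normal t-ratio exists if and only if $\phi$ is uniformly close to linear on small balls.

Our second result shows that the table matters. A uniformly pivotal t-ratio exists if and only if $\phi$ is uniformly close to a polynomial on small balls, and the tail of the tabulated distribution determines the admissible degree.

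| Tabulated distribution | Admissible local degree of $\phi$ |
|---|---|
| Normal | $1$ |
| Laplace, logistic | at most $2$ |
| Density proportional to $\exp(-\lvert z\rvert^\gamma)$ | at most $2/\gamma$ |
| Student, more than one degree of freedom | any finite degree |

Two features of the normal experiment explain this. Expectations are analytic in the mean, so a valid t-ratio makes $\phi$ smooth at the scale $n^{-1/2}$, for every $n$. Also, a typical event at one parameter value keeps probability at least of order $e^{-R^2}$ at values $R/\sqrt n$ away, so the tail of the table limits how fast $\phi$ can grow. Smoothness at all scales and limited growth together force a polynomial. An explicit construction of exact pivots shows that the resulting bound on the degree is attained.

Section 2 discusses earlier work, and section 3 gives definitions. Section 4 states the characterizations and extends the necessary conditions to two-sided intervals and to arbitrary i.i.d. models. Section 5 works through examples. Proofs are in appendix A.

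## 2 Literature

The classical converse to the delta method is due to van der Vaart (1991): given a joint convergence condition, existence of a regular estimator implies differentiability; see also Pfanzagl (2000). Hirano and Porter (2012) rule out regular, unbiased and, under a regularity condition, quantile-unbiased estimation of functionals that are only directionally differentiable. Gleser and Hwang (1987) and Dufour (1997) rule out almost surely bounded confidence sets for locally unbounded parameters.

The closest recent work is Bei and Navjeevan (2026). Near a point where the gradient vanishes and the Hessian does not, they rule out regular estimators. They also rule out quantile-unbiased estimators whose limit laws have densities at zero bounded below, uniformly in the local parameter. Our theorem 1 extends the first conclusion to normal t-ratios with arbitrary standard errors. Our theorem 2 shows that asymptotically exact intervals of Wald form nevertheless exist at such points if the table is Laplace or Student. This is consistent with their theorem, because the limit laws of our estimators spread out as the local parameter grows.

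Results on regular estimation normalize by a deterministic rate. Many procedures obtain a pivotal limit from a random normalization instead, for example Kiefer, Vogelsang and Bunzel (2000), Luedtke and van der Laan (2016), and Kim and Ramdas (2024). Our results allow any such normalization, assume no particular kind of singularity, and are equivalences. Kuchibhotla, Balakrishnan and Wasserman (2022) give an equivalence for a different question, the existence of possibly conservative intervals with no restriction on length.

Several ingredients are borrowed. The benchmark for precision is a local form of the modulus of continuity of Donoho and Liu (1991). Smoothness of expectations in the normal experiment is the tool of Hirano and Porter (2012). Polynomial approximation across scales is familiar from regularity theory (Campanato, 1964). Our pivots use the integration by parts identity of Stein (1981), in the spirit of Wijsman's (1958) construction of similar tests from differential operators.

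## 3 Preliminaries

The data have distribution $P^\theta$, $\theta\in\Theta$. Let $\mu=\mu(\theta)\in\mathbb R^d$ and $M=\mu(\Theta)$. The function $\phi:M\to\mathbb R$ is arbitrary but does not depend on $n$. Statistics may use all of the data as well as independent randomization. As in Kasy (2015), convergence is *uniform* if it holds along every sequence $\theta_n\in\Theta$, with distributions compared in the bounded Lipschitz metric.

**Assumption 1 (Reduced form).**

1. $\sqrt n(T_n-\mu)$ converges uniformly in distribution to $N(0,\Sigma(\theta))$, where $\sup_\theta\|\Sigma(\theta)\|<\infty$, and there is a uniformly consistent symmetric estimator $\widehat\Sigma_n$ of $\Sigma(\theta)$.
2. The model contains a *normal subfamily* $\{P_m:m\in M\}$, for which $T_n$ is sufficient, such that $\mu=m$ and $T_n\sim N(m,I/n)$ under $P_m$.

Part 1 is used only for constructions, and part 2 only for impossibility results. Part 2 holds, for instance, if $T_n$ is a sample mean and the model permits $N(m,I)$ observations. We maintain assumption 1 except in theorem 4.

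A *reference distribution* $G$ is one that has a finite absolute moment of some order greater than one, and a density $g$ that is continuous, even, and nonincreasing on $[0,\infty)$. Throughout, $Z\sim G$.

**Definition 1 (Valid t-ratios).** Given real statistics $\widehat\phi_n$ and $\widehat\sigma_n>0$, let
$$Z_n(m)=\frac{\widehat\phi_n-\phi(m)}{\widehat\sigma_n}.$$
This t-ratio is *$G$-valid* if $Z_n(\mu)\to Z$ uniformly in distribution. It is *two-sided $G$-valid* if $|Z_n(\mu)|\to|Z|$ uniformly in distribution.

The attainable precision is described by the local oscillation
$$\omega(m,\rho)=\sup\{|\phi(t)-\phi(m)|:\ t\in M,\ \|t-m\|\le\rho\}.$$

**Lemma 1 (Two-point bound).** Suppose a t-ratio is two-sided $G$-valid, and fix $K>0$. Then $\omega(m,K/\sqrt n)<\infty$ for all $m$ once $n$ is large, and $\omega(m,K/\sqrt n)/\widehat\sigma_n$ is asymptotically bounded in $P_m$-probability, uniformly in $m$.

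In the other direction, consider the projection set $\{\phi(t):t\in M,\ \|t-T_n\|\le K/\sqrt n\}$. For large $K$, with high probability, it covers $\phi(\mu)$ and has diameter at most $2\omega(\mu,2K/\sqrt n)$.

**Definition 2 (Precision).** Let
$$\pi=\lim_{K\to\infty}\liminf_{n\to\infty}\inf_{\theta}P^\theta\big(\widehat\sigma_n\le K\,\omega(\mu,K/\sqrt n)\big).$$
A t-ratio is *informative* if $\pi>0$ and *rate-optimal* if $\pi=1$.

To describe the local shape of $\phi$, write
$$\psi_{m,\rho}(h)=\frac{\phi(m+\rho h)-\phi(m)}{\omega(m,\rho)},$$
and let $|\cdot|_R$ be the supremum norm over $\{h:\|h\|\le R,\ m+\rho h\in M\}$.

**Definition 3 (Local shape).** Suppose that $0<\omega(m,\rho)<\infty$ for all $m\in M$ and all $\rho$ below some $\rho_0>0$.

1. $\phi$ is *uniformly locally linear* if there are row vectors $D(m,\rho)$ and a constant $C$ such that $\rho\|D(m,\rho)\|\le C\omega(m,\rho)$ and, for every $R$,
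$$\lim_{\rho\to0}\ \sup_{m,t\in M:\ \|t-m\|\le R\rho}\frac{|\phi(t)-\phi(m)-D(m,\rho)(t-m)|}{\omega(m,\rho)}=0.\tag{1}$$
2. Let $\Delta_k(m,\rho)=\inf_f|\psi_{m,\rho}-f|_1$, where $f$ ranges over polynomials of degree at most $k$. The *local degree* of $\phi$ is the least $k\ge1$ such that $\sup_m\Delta_k(m,\rho)\to0$ as $\rho\to0$. It is infinite if there is no such $k$.

If the condition on $\omega$ fails, $\phi$ is not uniformly locally linear and its local degree is infinite.

We call $M$ *thick* if it is a Borel set and, for some $\kappa>0$, the set $\{t\in M:\|t-m\|\le\rho\}$ has volume at least $\kappa\rho^d$ for all $m\in M$ and $\rho\le1$. Examples are $\mathbb R^d$, orthants, and convex bodies, with or without a null set removed.

**Lemma 2 (Thick domains).** If $M$ is thick and $\phi$ has local degree at most $k$, then there are polynomials $f_{m,\rho}$ of degree at most $k$, vanishing at $0$ and with uniformly bounded coefficients, such that
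$$\lim_{\rho\to0}\sup_m|\psi_{m,\rho}-f_{m,\rho}|_R=0\quad\text{for every }R.\tag{2}$$
In particular, on thick domains local degree one is equivalent to uniform local linearity.

**Remarks:**

- On thick domains, the sufficient condition of Kasy (2015) implies (1), with $D(m,\rho)$ equal to the derivative at $m$.
- Condition (1) is weaker, because the slope may depend on the scale. Section 5.1 gives an example.

## 4 Uniformly valid t-ratios

We begin with the normal table.

**Theorem 1 (Converse to the uniform delta method).** For arbitrary $M$ and $\phi$, the following are equivalent.

1. There is an informative $N(0,1)$-valid t-ratio.
2. There is a rate-optimal $N(0,1)$-valid t-ratio.
3. $\phi$ is uniformly locally linear.

The next theorem is our main result.

**Theorem 2 (The tail determines the degree).** Let $M$ be thick and let $G$ be a reference distribution. The following are equivalent.

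1. There is an informative $G$-valid t-ratio.
2. There is a rate-optimal $G$-valid t-ratio.
3. The local degree $k$ of $\phi$ is finite, and there are $c,C>0$ such that
$$g(z)\ge c\exp(-C|z|^{2/k})\quad\text{for all }z.\tag{3}$$

Statement 1 implies statement 3 even if $M$ is not thick.

Two-sided intervals and $\chi^2$ tests require only two-sided validity. Errors in the two tails could then offset each other, and arguments based on unbiasedness do not apply. Under mild conditions this freedom does not help.

**Theorem 3 (Two-sided intervals).** Let $M$ be thick and convex, let $\phi$ be continuous, and let $G$ be a reference distribution with a finite moment of order greater than two. Then the statements of theorem 2 are also equivalent to the existence of an informative two-sided $G$-valid t-ratio.

These theorems rest on three lemmas. The first two give necessity. Let
$$W(R)=\limsup_{\rho\to0}\sup_m\frac{\omega(m,R\rho)}{\omega(m,\rho)},\qquad R\ge1.$$

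**Lemma 3 (Growth).** Suppose there is an informative two-sided $G$-valid t-ratio. Then $0<\omega(m,\rho)<\infty$ for all $m$ and small $\rho$, and there are constants $c,C,\beta>0$ such that, for all $R\ge1$,
$$W(R)\le CR^\beta,\qquad g(cW(R))\ge c\,e^{-CR^2}.$$

**Lemma 4 (Smoothness).** Suppose there is an informative $G$-valid t-ratio. Then there are constants $R_0$ and $C_k$ with the following property. Given $k\ge0$ and $R\ge R_0$, for all sufficiently small $\rho$ and all $m$ there is a polynomial $p$ of degree at most $k$ such that $p(m)=\phi(m)$, $\rho\|\nabla p(m)\|\le C_k\omega(m,\rho)$, and
$$\sup_{t\in M:\ \|t-m\|\le\rho/R}|\phi(t)-p(t)|\le C_kR^{-k-1}\omega(m,\rho).$$

The third lemma gives sufficiency. It is a finite-sample statement.

**Lemma 5 (Exact pivots).** Let $G$ be a reference distribution satisfying (3), and fix $\Lambda<\infty$. For every polynomial $f$ of degree at most $k$ with coefficients bounded by $\Lambda$, there are randomized statistics $A$ and $B>0$ of an observation $X\sim N(h,I)$ such that
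$$A-f(h)B\sim G\quad\text{for every }h\in\mathbb R^d.$$
The conditional distribution of $B$ given $X$ does not depend on $f$.

**Remarks:**

- Lemmas 3 and 4 are proved for one center $m$ at a time. Suppose validity is required only for $\mu=m_0+O(n^{-1/2})$, and informativeness only at $m_0$. Then the necessary conditions of theorems 1 and 2 hold with $m$ fixed at $m_0$.
- The proofs compare different sample sizes, and this cannot be avoided: the theorems fail if $\phi$ may depend on $n$. In the normal subfamily with $M=\mathbb R$, take $\phi_n(t)=\sin(\sqrt n\,t)$. Draw $S=\pm1$ with conditional mean $\sin(\sqrt n\,T_n)$, so that $E[S]=s:=e^{-1/2}\phi_n(m)$. Draw $U\sim U(0,1)$ and $\chi\sim\chi_3$ independently. Then $S(1-U)-sU$ is uniform on $[-1,1]$, so its product with $\chi$ is standard normal. Thus $\widehat\phi_n=e^{1/2}S(1-U)/U$ and $\widehat\sigma_n=e^{1/2}/(\chi U)$ form an exactly normal, rate-optimal t-ratio for a function that is not locally polynomial.

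When normal inference is possible on $\mathbb R^d$, the delta method itself provides it and cannot be improved on.

**Proposition 1 (The delta-method standard error).** Consider the normal subfamily, with $M=\mathbb R^d$ and $\phi$ continuous. If $\phi$ is uniformly locally linear, write $\sigma_n(m)=\|D(m,n^{-1/2})\|/\sqrt n$.

1. If $\phi$ is uniformly locally linear, every two-sided $N(0,1)$-valid t-ratio satisfies $\sup_mP_m(\widehat\sigma_n\le(1-\epsilon)\sigma_n(m))\to0$ for all $\epsilon\in(0,1)$.
2. A t-ratio with $\widehat\phi_n=\phi(T_n)$ is two-sided $N(0,1)$-valid if and only if $\phi$ is uniformly locally linear and $\widehat\sigma_n/\sigma_n(m)\to1$ uniformly in probability.

Part 1 bounds the realized standard error, and not just its average. Under (1), the condition in part 2 is met by the numerical derivative formula $\widehat\sigma_n^2=\sum_i(\phi(T_n+e_i/\sqrt n)-\phi(T_n))^2$, where the $e_i$ are the coordinate vectors.

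The necessary condition in theorem 1 requires neither normality nor finite dimension. Let $\mathcal P$ be any set of distributions and let $\phi:\mathcal P\to\mathbb R$. For $P,Q\in\mathcal P$, put
$$d_\chi(P,Q)=\max\big(\|dQ/dP-1\|_{L^2(P)},\ \|dP/dQ-1\|_{L^2(Q)}\big),$$
with the value $\infty$ unless $P$ and $Q$ are equivalent. Define $\omega$, validity and informativeness as before, with $P$ in place of $\mu$ and $d_\chi$ in place of Euclidean distance.

**Theorem 4 (Arbitrary models).** Suppose there is an informative $N(0,1)$-valid t-ratio based on $n$ i.i.d. draws from $P\in\mathcal P$. Then there are mean-zero functions $\dot\phi_{P,\rho}\in L^2(P)$ with $\rho\|\dot\phi_{P,\rho}\|_{L^2(P)}\le C\omega(P,\rho)$ such that, for every $R$,
$$\lim_{\rho\to0}\ \sup_{P,Q:\ d_\chi(P,Q)\le R\rho}\frac{|\phi(Q)-\phi(P)-\int\dot\phi_{P,\rho}\,dQ|}{\omega(P,\rho)}=0.$$
Moreover, $\omega(P,\rho)=\rho^{1+o(1)}$ for every $P$.

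Finally, the local degree of a smooth function can be read off its derivatives.

**Proposition 2 (Smooth functions).** Let $M$ be bounded and thick, and let $\phi$ be $k$ times continuously differentiable near the closure $\overline M$. Suppose $k$ is the least integer such that, at every point of $\overline M$, some partial derivative of order between $1$ and $k$ is nonzero. Then $\phi$ has local degree $k$.

## 5 Applications

### 5.1 Stylized examples

Kasy (2015) shows that the delta method fails near zero for $1/t$, $t^2$, $|t|$ and $\sqrt t$. These failures turn out to be of three different kinds.

- For $1/t$, the oscillation is infinite near zero. By lemma 1 there is no valid t-ratio, whatever the size of its standard error.
- The functions $|t|$ and $\sqrt t$ are positively homogeneous, so $\Delta_k(\rho m,\rho)=\Delta_k(m,1)$. This is positive for $m$ near zero and every $k$, so the local degree is infinite. Valid t-ratios can be obtained by adding noise, but none is informative, for any reference distribution.
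- The function $t^2$ has local degree two. There is no informative normal t-ratio, but there are rate-optimal ones for the Laplace, logistic and Student tables.

The last conclusion also applies to the indirect effect $t_1t_2$ in mediation analysis. A product of $k$ unrestricted coefficients has local degree $k$, so for $k\ge3$ the Laplace table fails and the Student table still works.

The function $t\log(1/t)$ on $(0,1/10)$ shows why slopes must be allowed to depend on the scale. For bounded $h$,
$$\frac{\phi(m+\rho h)-\phi(m)}{\rho}=h\log\frac1{m+\rho}+O(1).$$
The first term dominates as $m,\rho\to0$, and away from zero $\phi$ is smooth with nonzero derivative. The local degree is therefore one. Kasy's condition fails, since his normalized remainder tends to one as $m\to0$ for fixed $t$.

### 5.2 Weak instruments

For $\phi(t)=t_1/t_2$ with $t_2\ne0$, lemma 1 gives the familiar conclusion of Gleser and Hwang (1987) and Dufour (1997). A bounded transformation such as $\arctan(t_1/t_2)$ removes the infinite oscillation. It is homogeneous of degree zero and not a polynomial, however, so its local degree is infinite and no informative valid t-ratio exists.

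### 5.3 Moment inequalities

Bounds implied by moment inequalities often take the form $\phi(t)=\max(t_1,\dots,t_d)$ on $\mathbb R^d$, with $d\ge2$. Homogeneity again shows that the local degree is infinite. By theorem 3, there is no informative pair $(\widehat\phi_n,\widehat\sigma_n)$ whose two-sided intervals have uniformly exact asymptotic coverage at all levels. This holds for every table with more than two moments.

### 5.4 Minimum distance estimation

In an over-identified model, $M$ is lower-dimensional and $\phi$ maps reduced-form moments to the structural parameter $b$. Suppose $\mu=bv_+$ for $b\ge0$ and $\mu=bv_-$ for $b\le0$.

If $v_+$ and $v_-$ are linearly independent, $M$ has a corner. Yet $\phi$ is the restriction to $M$ of a linear function, so rate-optimal normal inference is possible. If instead $v_-=cv_+\neq0$ with $0<c\ne1$, then $M$ is a straight line on which $\phi$ has a kink, and no reference distribution works. In this example a corner in the model can be repaired, while a kink in its parametrization cannot.

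### 5.5 Nonparametric functionals

Let $\mathcal P$ consist of the densities on $[0,1]$ with Lipschitz constant at most one, and let $\phi$ be the value of the density at $1/2$. Perturbing the uniform density $P$ by a mean-zero bump with height and width of order $\rho^{2/3}$ gives $\omega(P,\rho)\ge c\rho^{2/3}$. By theorem 4, no uniformly normal t-ratio is informative. The loss of rate incurred by undersmoothing is therefore unavoidable, even with random standard errors. Pfanzagl (1999) has related results for deterministic normalizations.

## 6 Conclusion

Whether an estimate and an informative standard error can support uniformly exact inference depends on two things: the local degree of the function of interest, and the tail of the table. With the normal table, no method reaches beyond the locally linear functions.

Our results concern exactness at all levels. They do not restrict conservative intervals, or intervals calibrated for a single level. The constructions are randomized and optimal in rate only. Tables as heavy-tailed as the Cauchy, and $\chi^2$ statistics for vector-valued $\phi$, are not covered.

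## A Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $m,t,n,\rho$ or $R$ unless a subscript indicates this.

In the normal subfamily, put $X=\sqrt n(T_n-m)$ and $h=\sqrt n(t-m)$. Then $dP_t/dP_m=L_h:=\exp(h'X-h'h/2)$. For $\|h\|\le R$, $0<\eta<1$ and any event $\mathcal E$, Hölder's inequality gives
$$P_t(\mathcal E)\le\exp\Big(\frac{\eta R^2}{2(1-\eta)}\Big)P_m(\mathcal E)^\eta,\tag{4}$$
and likewise with $m$ and $t$ exchanged. For a two-sided valid t-ratio, Pólya's theorem along sequences yields positive $\epsilon_n\to0$ such that
$$\big|P_t(|Z_n(t)|\in\mathcal I)-P(|Z|\in\mathcal I)\big|\le\epsilon_n\tag{5}$$
for all $t\in M$ and all intervals $\mathcal I$.

**Proof of lemma 1:** We have $|\phi(t)-\phi(m)|/\widehat\sigma_n\le|Z_n(m)|+|Z_n(t)|$. Given $\delta\in(0,1)$, (4) and (5) provide a $y$ such that
$$P_m(|\phi(t)-\phi(m)|>y\widehat\sigma_n)\le\delta$$
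for large $n$ and all $\|t-m\|\le K/\sqrt n$. Letting $|\phi(t)-\phi(m)|$ increase to its supremum gives $P_m(\omega(m,K/\sqrt n)>y\widehat\sigma_n)\le\delta$. Since $\widehat\sigma_n$ is finite, so is $\omega(m,K/\sqrt n)$. $\square$

**Proof of lemma 2:** If $H$ is a subset of the unit ball with volume at least $\kappa$, and $f$ has degree at most $k$, then
$$\text{all coefficients of }f\text{ are bounded by }C\sup_H|f|,\tag{6}$$
with $C=C(d,k,\kappa)$. Otherwise, normalizing the coefficients and passing to a limit would give a nonzero polynomial whose zero set has positive volume.

Fix $R\ge1$, and write $\psi=\psi_{m,\rho}$ and $w=|\psi|_R$. By hypothesis there are polynomials $f_R$ of degree at most $k$ with $f_R(0)=0$ and $|\psi-f_R|_R\le\epsilon w$, where $\epsilon\to0$ uniformly in $m$ as $\rho\to0$. Since $|\psi|_1=1$, (6) bounds the coefficients of $f_R$ by $C(1+\epsilon w)$. Hence $w\le\epsilon w+CR^k(1+\epsilon w)$, so $w\le CR^k$ for small $\rho$. It follows that $|f_R-f_1|_1\to0$, and by (6) the coefficients of $f_R-f_1$ tend to zero. Take $f_{m,\rho}=f_1$. $\square$

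**Notation for the necessity proofs:** Fix an informative two-sided $G$-valid t-ratio. There are $K\ge1$ and $\pi_0>0$ such that, with $\omega_m=\omega(m,K/\sqrt n)$, we have $P_m(\widehat\sigma_n\le K\omega_m)\ge2\pi_0$ for large $n$ and all $m$. Thus $\omega_m>0$. By lemma 1 and monotonicity, $0<\omega(m,\rho)<\infty$ for all $m$ and small $\rho$.

Let $n(\rho)$ be the least $n$ with $K/\sqrt n\le\rho$, so that $\rho\sqrt{n(\rho)}\to K$ as $\rho\to0$. For a center $m$ and $t\in M$, set
$$A=Z_n(m),\qquad B=\frac{\omega_m}{\widehat\sigma_n},\qquad V=|A|+B,\qquad s=\frac{\phi(t)-\phi(m)}{\omega_m}.$$
Then $Z_n(t)=A-sB$.

Let $j\in\{1,2\}$, and suppose $G$ has a moment of order $j_0>j$. We use $j=2$ only for theorems 3 and 4. Fix $j_1\in(j,j_0)$ and put $y_n=\epsilon_n^{-1/j_0}$. By (5), $P_t(|Z_n(t)|>y)\le Cy^{-j_0}$ for all $t$ and $0<y\le y_n$. Some $t_1$ within $K/\sqrt n$ of $m$ has $|s|\ge1/2$, so $V\le3|Z_n(m)|+2|Z_n(t_1)|$. Now (4) with $\eta=j_1/j_0$ gives
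$$P_t(V>y)\le C_R\,y^{-j_1}\qquad\text{for }\|h\|\le R,\ 0<y\le y_n.\tag{7}$$

Let $J=\mathbf 1(V\le y_n)$. We use two consequences of (7), both uniform in $m$ and large $n$.

(a) For bounded $h$, $P_t(J=0)\to0$, and $VJ$ has a bounded $P_t$-moment of some order greater than $j$.

(b) For a fixed $y_*\ge1$, the event $\mathcal E_0=\{B\ge1/K,\ V\le y_*\}$ has $P_m(\mathcal E_0)\ge\pi_0$. By the Cauchy–Schwarz inequality, $E_m[\mathbf 1_{\mathcal E_0}L_h]\ge\pi_0^2e^{-\|h\|^2}$ for every real $h$.

**Proof of lemma 3:** Let $W^*$ be the limit superior in $n$ of the supremum of $|s|$ over all $m,t$ with $\|h\|\le2KR$. Taking $n=n(\rho)$ shows that $W(R)\le W^*$. For such $t$, (b) gives $P_t(\mathcal E_0)\ge q:=\pi_0^2e^{-4K^2R^2}$. On $\mathcal E_0$,
$$|s|/K-y_*\le|Z_n(t)|\le(1+|s|)y_*.$$
Apply (5) along a sequence with $|s|\to W^*$. This shows that $W^*<\infty$ and
$$P\big(W^*/K-y_*\le|Z|\le(1+W^*)y_*\big)\ge q.$$

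If $W^*\ge2Ky_*$, put $z=W^*/(2K)$. Then $P(z\le|Z|\le Cz)\ge q$. Monotonicity of $g$ gives $q\le Czg(z)$, and Markov's inequality gives $q\le C/z$. Multiplying, $g(z)\ge cq^2$. If $W^*<2Ky_*$, then $g(cW^*)\ge g(0)/2$ for small $c$. In both cases $g(cW(R))\ge ce^{-CR^2}$.

Finally, $W$ is finite and nondecreasing, and $W(RR')\le W(R)W(R')$. Hence $W(R)\le W(2)R^{\log_2W(2)}$. $\square$

**Proof of lemma 4:** For $h\in\mathbb C^d$, define
$$a(h)=E_m[AJL_h],\qquad b(h)=E_m[BJL_h].$$
By (a) and Hölder's inequality, these functions are entire and bounded on the complex unit ball, uniformly in $m$ and large $n$. By (b), $b(0)\ge\pi_0/K$. Cauchy's estimates therefore give a $c_0\in(0,1/2)$ such that $F=a/b$ is holomorphic and uniformly bounded for $\|h\|\le2c_0$.

Take $t\in M$ with $\|h\|\le c_0$, so that $|s|\le1$. Along any sequence of such pairs $(m,t)$, the variable $Z_n(t)J$ converges in distribution to $Z$ under $P_t$, and it is uniformly integrable by (a). Thus
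$$a(h)-sb(h)=E_t[Z_n(t)J]\to E[Z]=0$$
uniformly. Hence $s-F(h)\to0$ uniformly, and in particular $F(0)\to0$.

Let $F_k$ be the Taylor polynomial of $F-F(0)$ of order $k$ at zero. By Cauchy's estimates, $\|\nabla F_k(0)\|\le C$ and
$$|s-F_k(h)|\le C_k\|h\|^{k+1}+o(1).$$
Take $n=n(\rho)$ and $p(t)=\phi(m)+\omega_mF_k(\sqrt n(t-m))$. For small $\rho$, $\|t-m\|\le\rho/R$ implies $\|h\|\le2K/R$, and $\omega_m\le\omega(m,\rho)$. The claim follows with $R_0=2K/c_0$. $\square$

**Proof of lemma 5:** Let $\gamma=2/k$, and let $g_0$ be the density proportional to $e^{-|z|^\gamma}$. We first construct a pivot with density $g_0$, and then pass to $g$.

*The case $k=1$.* Put $\lambda=1+\Lambda\sqrt d$ and draw an independent $\xi\sim N(0,1)$. Take $B=1/(\sqrt2\lambda)$ and $A=B\,(f(X)+(\lambda^2-\|\nabla f\|^2)^{1/2}\xi)$. Then $A-f(h)B\sim N(0,1/2)$, which has density $g_0$.

*The case $k\ge2$.* The operators $x_i-\partial/\partial x_i$ commute, so $\mathcal D=f(x-\partial_x)$ is well defined. It is a combination of terms $x^{\alpha'}\partial_x^\alpha$ with $|\alpha|+|\alpha'|\le k$. Repeated integration by parts gives
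$$E_h[(\mathcal DU)(X)]=f(h)\,E_h[U(X)]\tag{8}$$
whenever $U$ is smooth and its derivatives of order at most $k$ grow at most polynomially.

Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and $u(r)=-g_0'(r)>0$ for $r>0$. Direct differentiation gives $r^i|u^{(i)}(r)|\le C_i(1+r^\gamma)^iu(r)$. For $\tau>0$ and $a\in\mathbb R$, put
$$v=\tau\langle x\rangle^k,\qquad r=|a|+v,\qquad U=u(r).$$
Since $v\le r$ and $\gamma\le1$, we have $v^i|u^{(i)}(r)|\le C_i(1+v^\gamma)^iU$. Also $v^\gamma=\tau^\gamma\langle x\rangle^2$ and $|\partial_x^\alpha v|\le Cv\langle x\rangle^{-|\alpha|}$. The chain rule now gives, for $|\alpha|\le k$,
$$|\partial_x^\alpha U|\le C\langle x\rangle^{-|\alpha|}(1+v^\gamma)^{|\alpha|}U\le C(1+\tau^\gamma)^{|\alpha|}\langle x\rangle^{|\alpha|}U.$$
Because $\gamma k=2$, there is a $\lambda=\lambda(d,k,\Lambda)>0$ such that
$$|\mathcal DU|\le\lambda(1+\tau^2)\langle x\rangle^kU.\tag{9}$$

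Set $\tau=\tau(b)=\tan(\lambda b)$ for $0<b<\bar b:=\pi/(2\lambda)$, so that $\tau'=\lambda(1+\tau^2)$. Given $X=x$, draw $(A,B)$ from the density
$$q(a,b\mid x)=\tau'(b)\langle x\rangle^kU+\operatorname{sign}(a)\,\mathcal DU,\qquad a\in\mathbb R,\ 0<b<\bar b.$$
This is nonnegative by (9). The first term integrates over $b$ to $g_0(a)$, and so has total mass one. The second term is dominated by the first and is odd in $a$. Thus $q$ is a probability density, and its $b$-marginal does not depend on $f$.

Let $N(a,b)=E_h[g_0(|a|+\tau(b)\langle X\rangle^k)]$. For $a\ne0$ and $b>0$, we may differentiate under the expectation. By (8), the unconditional density of $(A,B)$ is
$$-\partial_bN-f(h)\,\partial_aN.$$
The density of $A-f(h)B$ at $z\ne0$ is therefore
$$-\int_0^{\bar b}\frac{d}{db}N\big(z+f(h)b,\ b\big)\,db=N(z,0)-0=g_0(z).$$
Here we used that $N$ is continuous, that the line of integration meets $a=0$ at most once, and that $N(a,b)\le g_0(\tau(b))\to0$ as $b\to\bar b$.

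*From $g_0$ to $g$.* Let $\mathcal R$ be the class of continuous integrable functions that satisfy a lower bound of the form (3). Given $\varphi\in\mathcal R$, choose a continuous $\varphi_1$, supported in some $[-z_0,z_0]$, with $0\le\varphi_1\le\varphi$ and $\int\varphi_1\ge\frac12\int\varphi$. Let $\varphi^\delta$ be the convolution of $\varphi_1/2$ with $\delta^{-1}g_0(\cdot/\delta)$.

As $\delta\to0$, $\varphi^\delta\to\varphi_1/2$ uniformly. For $|z|\ge2z_0$ we have $\varphi^\delta(z)\le C\delta^{-1}\exp(-|z/(2\delta)|^\gamma)$. Hence $\varphi^\delta\le\frac34\varphi$ everywhere for small $\delta$. The remainder $\varphi-\varphi^\delta$ again lies in $\mathcal R$, and has at most three quarters of the mass of $\varphi$.

Iterating from $\varphi=g$ represents $g$ as a location-scale mixture of $g_0$. Draw the location $U_1$ and scale $U_2>0$ from this mixture, independently of everything else, and replace $(A,B)$ by $(U_1+U_2A,\ U_2B)$. $\square$

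**Proof of theorems 1 and 2:** In both theorems, statement 2 trivially implies statement 1.

*Necessity in theorem 1.* For normal $g$, lemma 3 gives $W(R)\le CR$. Apply lemma 4 with $k=1$, replacing $\rho$ by $R^3\rho$ and $R$ by $R^2$. For each large $R$ and all sufficiently small $\rho$, we have $\omega(m,R^3\rho)\le CR^3\omega(m,\rho)$. We thus obtain slopes $D$ with $\rho\|D\|\le C\omega(m,\rho)$ and
$$\sup_{\|t-m\|\le R\rho}|\phi(t)-\phi(m)-D(t-m)|\le CR^{-1}\omega(m,\rho).$$
Letting $R=R(\rho)\to\infty$ slowly enough proves (1).

*Necessity in theorem 2.* Let $\delta_k=\limsup_{\rho\to0}\sup_m\Delta_k(m,\rho)$. Lemma 4 at radius $R\rho$ gives
$$\delta_k\le C_kR^{-k-1}W(R)\qquad\text{for }R\ge R_0.\tag{10}$$
By lemma 3, $\delta_k=0$ once $k+1>\beta$, so the local degree is finite. Call it $k$. Then $\delta_{k-1}>0$; for $k=1$ this holds because $\Delta_0\ge1/2$. Applying (10) to $k-1$ gives $W(R)\ge cR^k$ for all $R\ge R_0$. By lemma 3, $g(cR^k)\ge ce^{-CR^2}$ for these $R$. Since $g$ is monotone, this proves (3).

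*Sufficiency.* Under statement 3 of either theorem, (2) and (3) hold. For theorem 1 take $k=1$ and use (1); for theorem 2 use lemma 2.

We first reduce to normal data. Let $\Omega$ be the asymptotic covariance of $\sqrt n(T_n-\mu,T_n-\mu)$, let $\widehat\Omega$ be its estimate, and put $\sigma_0^2=1+\sup_\theta\|\Omega\|$. Form $(Y_1,Y_2)$ by adding to $(T_n,T_n)$ conditionally normal noise with covariance $(\sigma_0^2I-\widehat\Omega)/n$, or no noise if this matrix is not positive definite.

Consider any subsequence along which $\Sigma(\theta_n)$ converges. On the event $\|\widehat\Omega-\Omega\|\le1/2$, the conditional density of $\sqrt n(Y_1-\mu,Y_2-\mu)$ at a given point is a bounded continuous function of $(\sqrt n(T_n-\mu),\widehat\Omega)$. Its expectation on this event therefore converges to the $N(0,\sigma_0^2I)$ density. By Scheffé's lemma, convergence holds in total variation, and hence uniformly so. We may thus treat $Y_1$ and $Y_2$ as independent $N(\mu,\rho^2I)$ vectors, with $\rho=\sigma_0/\sqrt n$.

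Let $\widehat m$ be the first point of a fixed dense sequence in $M$ that satisfies $\|\widehat m-Y_1\|<\operatorname{dist}(Y_1,M)+\rho$. It takes countably many values, so no measurability of $\phi$ is needed. The vector $h=(\mu-\widehat m)/\rho$ satisfies $\|h\|\le1+2\|Y_1-\mu\|/\rho$, so it is uniformly tight.

Given $Y_1$, the vector $(Y_2-\widehat m)/\rho$ is $N(h,I)$. Apply lemma 5 to it with $f=f_{\widehat m,\rho}$, and set
$$\widehat\sigma_n=\omega(\widehat m,\rho)/B,\qquad\widehat\phi_n=\phi(\widehat m)+\widehat\sigma_nA.$$
Then
$$Z_n(\mu)=\big(A-f(h)B\big)+B\big(f(h)-\psi_{\widehat m,\rho}(h)\big).$$
The first term has distribution $G$. The law of $B$ given $Y_1$ depends only on $h$, so by (4) both $B$ and $1/B$ are uniformly tight. By (2), the second term vanishes uniformly in probability. Rate-optimality follows from $\omega(\widehat m,\rho)\le2\omega(\mu,(1+\|h\|)\rho)$. $\square$

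**Proof of theorem 3:** We must derive statement 3 of theorem 2 from two-sided validity. Lemma 3 is available, but lemma 4 is not. We show that every limit of rescalings of $\phi$ solves a family of quadratic equations, and deduce that it is a polynomial.

*Limits of graphs.* Take any $m_i\in M$ and $\rho_i\to0$. Write $M_i=(M-m_i)/\rho_i$ and $\psi_i=\psi_{m_i,\rho_i}$. Along a subsequence, the graphs of $\psi_i$ converge in the sense of Kuratowski to a closed set $\Gamma\subset\mathbb R^{d+1}$. That is, every point of $\Gamma$ is a limit of points on the graphs, and every subsequential limit of such points lies in $\Gamma$.

By lemma 3, the $\psi_i$ are eventually bounded on each ball. The projection $H$ of $\Gamma$ on $\mathbb R^d$ is therefore the limit of the $M_i$. It is closed and convex, and by thickness it has positive volume, so it is the closure of its interior. The intermediate value theorem on segments in $M_i$ shows that each fiber $\{v:(x,v)\in\Gamma\}$ is an interval.

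*Quadratic equations.* Fix $(x_0,v_0)\in\Gamma$ and $r>0$, and choose $(x_i,\psi_i(x_i))\to(x_0,v_0)$. Use the notation of the necessity proofs with $j=2$, center $m=m_i+\rho_ix_i$, and $n=n(r\rho_i)$.

In general $\omega(m,\rho)\le2\omega(m',\rho+\|m-m'\|)$. Together with lemma 3, this keeps $\omega_m/\omega(m_i,\rho_i)$ bounded away from $0$ and $\infty$. Along a further subsequence, this ratio converges to some $\lambda>0$. By (a) and Montel's theorem, we may also assume that
$$E_m[B^2JL_h],\qquad E_m[ABJL_h],\qquad E_m[A^2JL_h]-E[Z^2]$$
converge locally uniformly to entire functions $a_2,a_1,a_0$. Passing to these subsequences does not change $\Gamma$.

For bounded $(h,s)$, two-sided validity and (a) give $E_t[Z_n(t)^2J]\to E[Z^2]$. Every $(x,v)\in\Gamma$ therefore satisfies
$$a_2(h)s^2-2a_1(h)s+a_0(h)=0,\qquad h=\frac{K(x-x_0)}r,\quad s=\frac{v-v_0}\lambda.$$
By (b), $a_2(h)\ge K^{-2}\pi_0^2e^{-\|h\|^2}$ for real $h$. The three coefficients are bounded on the complex unit ball by a constant independent of $(x_0,v_0,r)$. We can thus rewrite the equation as
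$$v^2-2\ell(x)v+q(x)=0\qquad\text{on }\Gamma,\tag{11}$$
where $\ell$ and $q$ are quotients of entire functions whose denominators have no real zeros. Moreover, for all complex $x$ with $\|x-x_0\|\le cr$, both roots of (11) lie within $C\lambda$ of $v_0$. Here $c$ and $C$ are independent of $(x_0,v_0,r)$.

Each fiber of $\Gamma$ is an interval with at most two points. So $\Gamma$ is the graph of a function $f$ on $H$. This function is locally bounded and has a closed graph, so it is continuous. By construction,
$$\lambda\le\sup\{|f(x)-f(x_0)|:x\in H,\ \|x-x_0\|\le r\}.\tag{12}$$

*The limit is a polynomial.* Fix one equation (11) for each $(x_0,r)$. Since $\ell$ is the average of the roots, $|\ell(x_0)-f(x_0)|\le C\lambda$, and by (12) this tends to zero with $r$. If all the equations have the same $\ell$, it follows that $f=\ell$ on $H$. Otherwise, subtracting two equations with $\ell\ne\tilde\ell$ gives $f=(q-\tilde q)/(2(\ell-\tilde\ell))$ wherever $\ell\neq\tilde\ell$.

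In either case, $f$ agrees on a dense open subset of the interior of $H$ with a quotient $F$ of entire functions. An entire function that vanishes on a nonempty open subset of $\mathbb R^d$ vanishes identically. Hence $v=F(x)$ solves every equation (11) on $\mathbb C^d$, away from the zeros of the denominators.

Take $x_0=0$ and $r\ge1$. By (12) and lemma 3, $\lambda\le Cr^\beta$. The bound on the roots then gives $|F(x)|\le C(1+\|x\|)^\beta$ wherever $F$ is defined. By Riemann's extension theorem $F$ is entire, and by Liouville's theorem it is a polynomial of degree at most $\beta$. By continuity $f=F$ on $H$, so $|\psi_i-F|_1\to0$. As the sequences were arbitrary, the local degree $k$ of $\phi$ is finite.

*The tail bound.* Since $\delta_{k-1}>0$, along some sequence with $\rho\to0$ the polynomials $f_{m,\rho}$ of lemma 2 have a coefficient of degree $k$ bounded away from zero. Applying (6) to $h\mapsto f_{m,\rho}(Rh)$ and using (2) gives $W(R)\ge cR^k$. Lemma 3 yields (3), as before. $\square$

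**Proof of proposition 1:** Suppose part 1 fails. Then there are $y,\pi_1>0$ and a sequence of pairs $(n,m)$ along which the event
$$\mathcal E=\{\widehat\sigma_n\le(1-\epsilon)\sigma_n(m),\ |Z_n(m)|\le y\}$$
has $P_m$-probability at least $\pi_1$. Move from $m$ a distance $R/\sqrt n$ in the direction $D(m,n^{-1/2})'$ to a point $t$. By (1), $\omega(m,n^{-1/2})/\sigma_n(m)\to1$ and $\phi(t)-\phi(m)=(R+o(1))\sigma_n(m)$. Thus $|Z_n(t)|\ge R/(1-\epsilon)-y-o(1)$ on $\mathcal E$. Validity and (4) with $\eta=\epsilon$ give, for all large $R$,
$$\pi_1^{1/\epsilon}\exp\Big(-\frac{R^2}{2(1-\epsilon)}\Big)\le\limsup P_t(\mathcal E)\le2\exp\Big(-\frac12\Big(\frac R{1-\epsilon}-y\Big)^2\Big).$$
This is false as $R\to\infty$.

For part 2, note that (1) implies $(\phi(T_n)-\phi(m))/\sigma_n(m)=\xi+o_p(1)$ with $\xi\sim N(0,1)$. This proves sufficiency. Conversely, a two-sided valid plug-in t-ratio is informative, because $\widehat\sigma_n\le K\omega(m,K/\sqrt n)$ whenever $|Z_n(m)|\ge1/K$ and $\|X\|\le K$. Theorem 3 and lemma 2 then give (1). By part 1, any joint subsequential limit $(\zeta,\xi)$ of $(\sigma_n(m)/\widehat\sigma_n,\xi)$ has $0\le\zeta\le1$. Validity gives $\zeta|\xi|\sim|\xi|$, so $E[(1-\zeta)|\xi|]=0$ and $\zeta=1$. $\square$

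**Proof of theorem 4:** We follow the necessity proof of theorem 1, with $P^n$ and $Q^n$ in place of $P_m$ and $P_t$. Write $Y_1,\dots,Y_n$ for the data. Put $h=\sqrt n(dQ/dP-1)\in L^2(P)$, so that the likelihood ratio is $L_h=\prod_i(1+h(Y_i)/\sqrt n)$. For any real mean-zero $h$ and any $\zeta\in\mathbb C$,
$$E_P|L_{\zeta h}|^2=(1+|\zeta|^2\|h\|^2/n)^n\le e^{|\zeta|^2\|h\|^2}.\tag{13}$$
Hence (4) holds in both directions with $\eta=1/2$ whenever $d_\chi(P,Q)\le R/\sqrt n$.

This suffices for lemma 1 and for the lower bound $Q^n(\mathcal E_0)\ge\pi_0^2e^{-R^2}$. Applying (4) twice, through $P$, gives (7) with $j_1=j_0/4$. We take $j_0=12$, so that $VJ$ is bounded in $L^2$. The proof of lemma 3 is then unchanged.

For a mean-zero unit vector $e\in L^2(P)$, the functions $a(\zeta e)$ and $b(\zeta e)$ from the proof of lemma 4 are polynomials in $\zeta$. By (13), they are bounded on the unit disc, uniformly in $e$. Cauchy's estimates in $\zeta$ give $|F(h)-F(0)-F_1(h)|\le C\|h\|^2$ for $\|h\|\le c_0$, where
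$$F_1(h)=\frac1{b(0)}E_P\Big[(A-F(0)B)\,J\,\frac1{\sqrt n}\sum_ih(Y_i)\Big].$$
This is a linear functional of norm at most $C$ on the mean-zero functions, and hence an inner product with one of them. Lemma 4 therefore holds for $k=0$ and $k=1$, and the expansion follows as in theorem 1.

Lemma 4 with $k=0$ and the bound $W(R)\le CR$ give
$$cR\le\frac{\omega(P,R\rho)}{\omega(P,\rho)}\le CR$$
for each large $R$ and all sufficiently small $\rho$. By iteration, all limit points of $\log\omega(P,\rho)/\log\rho$ lie within $C/\log R$ of one. Now let $R\to\infty$. $\square$

**Proof of proposition 2:** The remainder of the Taylor expansion of order $k$ is uniformly $o(\rho^k)$ on balls of radius $\rho$. By compactness and (6), $\omega(m,\rho)\ge c\rho^k$ for small $\rho$. Hence $\sup_m\Delta_k(m,\rho)\to0$.

If $k\ge2$, choose $m_0\in\overline M$ at which all derivatives of orders $1,\dots,k-1$ vanish, and choose $m\in M$ within $\rho^2$ of $m_0$. Then $\rho^{-k}(\phi(m+\rho h)-\phi(m))$ converges uniformly on the unit ball to a nonzero homogeneous polynomial of degree $k$. By (6), $\Delta_{k-1}(m,\rho)$ stays bounded away from zero. $\square$
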